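\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gL}{\widetilde{\mathcal{L}}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Dirichlet Energy Bounds for\\ Nonlinear Framelet Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Framelet message passing (FMP) is a residual graph network that applies a ReLU to a sum of multiscale filters. Liu, Zhou, Zhang and Wang proved that its Dirichlet energy does not decrease if the weights are positive semi-definite and the ReLU is removed. We bound the energy with the activation in place and show that the bounds are optimal. Let the frequency response of a layer have eigenvalues in $[m,M]$, where $m\ge0$. With shared weights, the smallest fraction of the energy that survives $t$ layers is $(1+o(1))(m+2/t)/M$ as $t\to\infty$, uniformly in $m$. With layer-dependent weights it is exactly $\rho^t$, where $\rho=1-(M-m)^2/((M+m)(M+m+4))$. The lower bounds are explicit at every depth and involve neither the size or spectral gap of the graph nor the width. In addition, each fixed network with shared positive semi-definite weights retains a positive fraction of the energy, uniformly over inputs and depths. We obtain corresponding bounds for the continuous model and a two-sided stability estimate.
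\end{abstract}

\tableofcontents

\section{Introduction}
Deep graph neural networks often make the features of different nodes indistinguishable. This effect, called oversmoothing, is commonly measured by the decay of the Dirichlet energy \citep{oono,cai}. Framelet message passing \citep{liu} counters it by adding to the current features a ReLU of their weighted low-pass and high-pass framelet coefficients. The main theorem of \citet{liu} says that, for positive semi-definite weights, a layer cannot decrease the energy and increases it by at most a bounded factor. As its authors point out, the theorem concerns the update without the activation. A similar restriction appears in \citet{digiovanni}, who prove growth of the Dirichlet energy for a nonlinear flow with one Laplacian filter and diagonal weights, and leave more general weights open.

The restriction matters, because a ReLU layer with positive semi-definite weights can lose energy. This paper determines how much can be lost. Our starting point is that the activation is firmly nonexpansive along every edge, while the framelet operator is self-adjoint for the inner product that defines the energy. Let $m$ and $M$ bound the eigenvalues of this operator on the nonzero frequencies.

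First, \textbf{nonlinear FMP with shared weights limits oversmoothing on every graph}. After $t$ layers it keeps at least the fraction
\begin{equation}\label{eq:ct}
c_t(m,M):=\frac1M\left(m+\frac{(M-m)(2+m)}{(M-m)t+2+m}\right)\ \ge\ \frac mM
\end{equation}
of the input energy (Theorem~\ref{thm:main}). For Haar-type filters and weights of condition number at most $\kappa$, it keeps at least $0.95/\kappa$, whatever the depth, the number of scales and the size of the weights (Corollary~\ref{cor:haar}). Under the weight assumptions of \citet{liu} alone, the fraction is bounded below by a positive constant that depends on the network but not on the input or the depth (Theorem~\ref{thm:uniform}).

Second, \textbf{the constants are optimal}. The worst case for shared weights is asymptotic to \eqref{eq:ct}, uniformly in $m$. For layer-dependent weights the worst case is exactly $\rho^t$, with
\begin{equation}\label{eq:rho}
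\rho=\rho(m,M):=1-\frac{(M-m)^2}{(M+m)(M+m+4)}
\end{equation}
(Theorem~\ref{thm:sharp}). Weight sharing plays no role in the linear theorem, but in the nonlinear model it is what excludes exponential decay.

Third, \textbf{nonlinear FMP is stable from both sides}: distinct inputs stay separated at all depths (Theorem~\ref{thm:stab}).

Sections~\ref{sec:energy} and~\ref{sec:fmp} fix the notation and recall the linear theorem. Section~\ref{sec:bounds} proves the energy bounds, Section~\ref{sec:sharp} constructs extremal networks, and Section~\ref{sec:stab} treats stability. Section~\ref{sec:related} discusses earlier work, including the origin of our tools, and Section~\ref{sec:conclusion} concludes.

\section{Dirichlet Energy of Graph Representations}\label{sec:energy}
Throughout, $\gG$ is a connected undirected graph on $N\ge2$ nodes, with edge weights $A_{ij}\ge0$, no loops, and degrees $d_i=\sum_jA_{ij}$. Put $v_i=\sqrt{1+d_i}$. The normalized Laplacian $\gL$ has entries $\gL_{ii}=d_i/v_i^2$ and $\gL_{ij}=-A_{ij}/(v_iv_j)$ for $i\ne j$. Its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$, and its kernel is spanned by $v$.

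Feature matrices $X\in\R^{N\times d}$ carry the inner product $\ip{X,Y}=\tr(X^\top Y)$ and the associated norm. For weights and other linear maps, $\|\cdot\|$ is the operator norm. The Dirichlet energy is $E(X)=\ip{X,\gL X}$. With $\Pi=I-vv^\top/\|v\|^2$ we have
\begin{equation}\label{eq:gap}
\lambda_2\|\Pi X\|^2\le E(X)\le\lambda_N\|\Pi X\|^2 .
\end{equation}

An activation $\sigma:\R\to\R$, applied entrywise, is \emph{admissible} if it is nondecreasing and $1$-Lipschitz, and if either $\sigma$ is positively homogeneous or all degrees $d_i$ are equal. Thus ReLU, leaky ReLU and the identity are admissible on all graphs, and $\tanh$, sigmoid and softplus are admissible on regular graphs.

The first lemma strengthens the edgewise argument by which \citet{cai} show $E(\sigma(Y))\le E(Y)$. Inequalities of this kind are standard for repeated nonlinearities in control theory \citep{damato}.

\begin{lemma}\label{lem:edge}
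Let $B\in\R^{N\times N}$ be symmetric, with $Bv=0$ and $B_{ij}\le0$ for $i\neq j$. If $\sigma$ is admissible, then for all $Y\in\R^{N\times d}$,
\[
\ip{Y,B\sigma(Y)}\ \ge\ \ip{\sigma(Y),B\sigma(Y)}\ \ge\ 0 .
\]
\end{lemma}
\begin{proof}
Since $Bv=0$, all $y,z\in\R^N$ satisfy
\[
y^\top Bz=\frac12\sum_{i\ne j}(-B_{ij})v_iv_j\Big(\frac{y_i}{v_i}-\frac{y_j}{v_j}\Big)\Big(\frac{z_i}{v_i}-\frac{z_j}{v_j}\Big).
\]
Let $y$ be a column of $Y$ and $z=\sigma(y)$. In both cases of admissibility, $z_i/v_i-z_j/v_j=p_{ij}(y_i/v_i-y_j/v_j)$ for some $p_{ij}\in[0,1]$. Use $p_{ij}\ge p_{ij}^2\ge0$ and sum over the columns.
\end{proof}

\section{Nonlinear Framelet Message Passing}\label{sec:fmp}

\subsection{Framelet Transforms and Their Symbol}
An undecimated framelet system with $K$ high passes and $J$ scales \citep{dong,zheng} provides matrices $\gW_{0,J}=g_{0,J}(\gL)$ and $\gW_{r,l}=g_{r,l}(\gL)$, for $1\le r\le K$ and $1\le l\le J$. We assume that on $[0,2]$ these $KJ+1$ filter functions are nonnegative and their squares sum to one. The second property is tightness. The first is also used implicitly in the lower bound of \citet{liu}. Set
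\[
g_0=g_{0,J},\qquad g_r=\sum_{l=1}^Jg_{r,l}\quad(r\ge1),\qquad g=\sum_{r=0}^Kg_r ,
\]
so that $1\le g\le\sqrt{KJ+1}$.

For symmetric weights $\Theta_0,\dots,\Theta_K\in\R^{d\times d}$, the \emph{framelet operator} and its \emph{symbol} are
\[
TX=\gW_{0,J}X\Theta_0+\sum_{r=1}^K\sum_{l=1}^J\gW_{r,l}X\Theta_r,
\qquad
H(\lambda)=\sum_{r=0}^Kg_r(\lambda)\Theta_r .
\]
If $\gL\phi=\lambda\phi$, then $T(\phi x^\top)=\phi\,(H(\lambda)x)^\top$ for $x\in\R^d$. Hence $T$ is self-adjoint and commutes with left multiplication by any function of $\gL$, in particular with $\Pi$. Our hypothesis on the weights is that, for some $0\le m\le M$ with $M>0$,
\begin{equation}\label{eq:S}
mI\preceq H(\lambda_\ell)\preceq MI,\qquad \ell=2,\dots,N .
\end{equation}

\subsection{Discrete and Continuous Updates}
FMP with activation $\sigma$ is the recursion
\begin{equation}\label{eq:fmp}
X^{(t)}=X^{(t-1)}+\sigma\big(TX^{(t-1)}\big),
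\end{equation}
and its continuous version is
\begin{equation}\label{eq:ode}
\partial X(t)/\partial t=\sigma\big(TX(t)\big).
\end{equation}
As in \citet{liu}, the weights are shared by all layers unless we say otherwise. The result we improve is the following.

\begin{theorem}[\citealp{liu}]\label{thm:old}
Let $\sigma$ be the identity, and let every $\Theta_r$ be positive semi-definite with $\tr\Theta_r\le M_0$. With $M=M_0\sqrt{KJ+1}$,
\[
E(X^{(t-1)})\le E(X^{(t)})\le(1+M)^2E(X^{(t-1)}),\qquad
E(X(0))\le E(X(t))\le e^{2Mt}E(X(0)).
\]
\end{theorem}

These assumptions on the weights imply \eqref{eq:S} with $m=0$ and the same $M$. The lower bound does not extend to ReLU as it stands.

\paragraph{Example.} Let $\gL\phi=\lambda\phi$ with $\lambda>0$ and $\phi\ne0$, let $\sigma$ be ReLU, and let every $\Theta_r$ equal $g(\lambda)^{-1}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Take $X^{(0)}=[\,v+\tau\phi,\ 2\tau\phi\,]$ with $\tau>0$ small, and put $\gamma=g(0)/g(\lambda)$. Then $TX^{(0)}=[\,\gamma v-\tau\phi,\ \tau\phi-\gamma v\,]$ has a positive first column and a negative second column. Thus $X^{(1)}=[\,(1+\gamma)v,\ 2\tau\phi\,]$ and $E(X^{(1)})=\frac45E(X^{(0)})$.

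\section{Limited Oversmoothing in Nonlinear Framelet Message Passing}\label{sec:bounds}

\subsection{Bounds Independent of the Graph}
Let $T$ be a self-adjoint operator on a finite-dimensional real inner product space. We call the passage from $x$ to $x+w$ a \emph{$T$-step} if $\ip{Tx,w}\ge\|w\|^2$.

\begin{lemma}\label{lem:step}
Suppose that the spectrum of $T$ lies in $[m,M]$, where $m\ge0$ and $M>0$.
\begin{enumerate}
\item[1)] Every $T$-step satisfies $\rho\|x\|^2\le\|x+w\|^2\le(1+M)^2\|x\|^2$.
\item[2)] If $x_t$ is obtained from $x_0$ by $t\ge1$ consecutive $T$-steps, then $\|x_t\|^2\ge c_t(m,M)\|x_0\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The step condition gives $\|w\|\le\|Tx\|\le M\|x\|$, which proves the upper bound. For the lower bound we may assume $\|x\|=1$. Put $b=\|Tx\|$ and $\mu=m+M$. The step condition is equivalent to $\|w-Tx/2\|\le b/2$. From $(T-mI)(MI-T)\succeq0$ we get $\mu\ip{x,Tx}\ge b^2+mM$. By \eqref{eq:rho}, $1+mM/\mu=\rho(\mu+4)/4$. Therefore
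\begin{equation}\label{eq:square}
\Big\|x+\frac{Tx}2\Big\|^2\ \ge\ 1+\frac{b^2+mM}{\mu}+\frac{b^2}4
=\Big(\sqrt\rho+\frac b2\Big)^2+\frac1\mu\Big(b-\frac{\mu\sqrt\rho}2\Big)^2 .
\end{equation}
Hence $\|x+w\|\ge\|x+Tx/2\|-b/2\ge\sqrt\rho$.

2) Put $q(x)=\ip{x,Tx}$. A $T$-step increases $q$ by $2\ip{Tx,w}+q(w)\ge(2+m)\|w\|^2$. Summing over the steps and applying the Cauchy--Schwarz inequality gives
\[
q(x_t)-q(x_0)\ge k\|x_t-x_0\|^2,\qquad k=(2+m)/t .
\]
Let $a_i$ and $b_i$ be the coordinates of $x_0$ and $x_t$ in an orthonormal eigenbasis of $T$, with eigenvalues $\theta_i$. Then
\[
M\|x_t\|^2\ge\sum_i\big[(M-\theta_i)b_i^2+k(b_i-a_i)^2+\theta_ia_i^2\big]\ge\sum_if(\theta_i)a_i^2,
\qquad f(\theta)=\theta+\frac{(M-\theta)k}{M-\theta+k},
\]
where the second inequality comes from minimizing over $b_i$. On $[m,M]$ we have $f'(\theta)=1-k^2/(M-\theta+k)^2\ge0$, and $f(m)=Mc_t(m,M)$.
\end{proof}

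By Lemma~\ref{lem:edge}, a nonlinear FMP layer is a $T$-step for the Dirichlet inner product. This gives the nonlinear counterpart of Theorem~\ref{thm:old}.

\begin{theorem}[Energy bounds]\label{thm:main}
Let $\sigma$ be admissible and assume \eqref{eq:S}. Then \eqref{eq:fmp} satisfies, for every input and every $t\ge1$,
\begin{gather}
\rho\,E(X^{(t-1)})\le E(X^{(t)})\le(1+M)^2E(X^{(t-1)}),\label{eq:one}\\
E(X^{(t)})\ge c_t(m,M)\,E(X^{(0)}).\label{eq:many}
\end{gather}
Inequality \eqref{eq:one} also holds for layer-dependent weights that satisfy \eqref{eq:S} at every layer. The continuous model \eqref{eq:ode} satisfies
\begin{equation}\label{eq:cont}
\frac1M\Big(m+\frac{2(M-m)}{(M-m)t+2}\Big)E(X(0))\le E(X(t))\le e^{2Mt}E(X(0)).
\end{equation}
\end{theorem}
\begin{proof}
On the space $\{X:\Pi X=X\}$, the form $\ip{X,Y}_E=\ip{X,\gL Y}$ is an inner product, and $E(X)=\|\Pi X\|_E^2$ for every $X\in\R^{N\times d}$. Since $T$ commutes with $\gL$, it preserves this space and is self-adjoint for $\ip{\cdot,\cdot}_E$. Its eigenvalues there are those of $H(\lambda_2),\dots,H(\lambda_N)$. For $Z=\sigma(TX)$, Lemma~\ref{lem:edge} with $B=\gL$ gives
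\[
\ip{T\Pi X,\Pi Z}_E=\ip{TX,\gL Z}\ge\ip{Z,\gL Z}=\|\Pi Z\|_E^2 .
\]
So each layer moves $\Pi X$ by a $T$-step, and Lemma~\ref{lem:step} yields \eqref{eq:one} and \eqref{eq:many}.

In the same way, an Euler step $X\mapsto X+h\sigma(TX)$ moves $\Pi X$ by an $hT$-step. After $n$ steps of size $h=t/n$, the energy has been multiplied by a factor between $c_n(hm,hM)$ and $(1+hM)^{2n}$. The vector field in \eqref{eq:ode} is globally Lipschitz, so the Euler scheme converges. Letting $n\to\infty$ gives \eqref{eq:cont}.
\end{proof}

For the weights of Theorem~\ref{thm:old}, the upper bounds are thus unchanged, and the lower constants are $\rho=4/(4+M)$ and $c_t=2/(2+Mt)$.

\begin{remark}
The proof uses the filters only through \eqref{eq:S}. It therefore applies to Chebyshev approximations in $\gL$ whenever the approximate symbol satisfies \eqref{eq:S}.
\end{remark}

\subsection{Haar-type Filters}
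High-pass filters vanish at frequency zero. If they dominate, the ratio $m/M$ in \eqref{eq:S} can be small only because $\lambda_2$ is small. A different choice of $B$ in Lemma~\ref{lem:edge} removes this effect.

\begin{proposition}\label{prop:weighted}
Let $\sigma$ be admissible, let $a,b\ge0$ with $a+b>0$, and let $0<\eta\le1$. If
\[
\eta(a+b\lambda_\ell)I\preceq H(\lambda_\ell)\preceq(a+b\lambda_\ell)I,\qquad\ell=2,\dots,N,
\]
then $E(X^{(t)})\ge\eta E(X^{(0)})$ for all $t$.
\end{proposition}
\begin{proof}
Let $B=\varphi(\gL)$, where $\varphi(0)=0$ and $\varphi(\lambda)=\lambda/(a+b\lambda)$ for $\lambda>0$. Then $Bv=0$. We check that $B$ has nonpositive off-diagonal entries. This is clear if $b=0$, when $B=\gL/a$, and if $a=0$, when $B=\Pi/b$. Otherwise it follows from
\[
B=\frac1b\Big(I-a\sum_{j\ge0}\frac{b^j}{(a+b)^{j+1}}(I-\gL)^j\Big),
\]
because $I-\gL$ has nonnegative entries and norm at most one.

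The quadratic form $Q(X)=\ip{X,BTX}$ satisfies $\eta E\le Q\le E$. For $Z=\sigma(TX)$, Lemma~\ref{lem:edge} gives $Q(X+Z)-Q(X)=2\ip{TX,BZ}+Q(Z)\ge0$. Thus $E(X^{(t)})\ge Q(X^{(t)})\ge Q(X^{(0)})\ge\eta E(X^{(0)})$.
\end{proof}

The Haar-type system has $K=1$. In the normalization used for $J\le2$ by \citet{han} and \citet{chen23}, its filters are
\begin{equation}\label{eq:haar}
g_{0,J}(\lambda)=\prod_{j=1}^J\cos\theta_j,\qquad
g_{1,l}(\lambda)=\sin\theta_l\prod_{j=l+1}^J\cos\theta_j,\qquad\theta_j=\frac{\lambda}{2^{j+2}} .
\end{equation}

\begin{corollary}\label{cor:haar}
Use the filters \eqref{eq:haar} and an admissible $\sigma$. Suppose that $\Theta_r\succeq\kappa^{-1}\|\Theta_r\|I$ for $r=0,1$, where $\kappa\ge1$ and the two weights are not both zero. Then, for every graph and all $J$ and $t$,
\[
\frac{0.95}{\kappa}\,E(X^{(0)})\le E(X^{(t)})\le\big(1+\|\Theta_0\|+\tfrac12\|\Theta_1\|\big)^{2t}E(X^{(0)}).
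\]
\end{corollary}
\begin{proof}
For $0<\lambda\le2$, Vi\`ete's product gives $1\ge g_0(\lambda)\ge\sin(\lambda/4)/(\lambda/4)\ge2\sin\frac12>0.95$. Since $\theta\cos\theta\le\sin\theta\le\theta$, we have $\theta_lg_0(\lambda)\le g_{1,l}(\lambda)\le\theta_l$. Summing over $l$ gives $0.95\beta\lambda\le g_1(\lambda)\le\beta\lambda$, where $\beta=(1-2^{-J})/4$. Proposition~\ref{prop:weighted} now applies with $a=\|\Theta_0\|$, $b=\beta\|\Theta_1\|$ and $\eta=0.95/\kappa$. The upper bound follows from \eqref{eq:one} and $\beta\lambda\le\frac12$.
\end{proof}

Theorem~\ref{thm:sharp} will show that, for ReLU and $\kappa>1$, there is no graph on which $0.95$ can be replaced by a number larger than $1$.

\subsection{Singular Weights}
If $m=0$, then $c_t\to0$. We now show that each fixed network still has a lower bound that is uniform in depth. The tool is a bound on path length. Its proof adapts the convex bodies used for polyhedral reflection problems by \citet{dupuis} and \citet{krejci}.

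\begin{lemma}\label{lem:length}
For any $a_1,\dots,a_n\in\R^n$ there is a constant $C$ with the following property. If $y_{s+1}=y_s+\sum_iw_{s,i}a_i$ for $0\le s<t$, where each $w_{s,i}$ is a nonnegative multiple of $\ip{a_i,y_s}$, then $\sum_{s<t}\sum_i|w_{s,i}|\le C\|y_t\|$.
\end{lemma}
\begin{proof}
If $a_i=0$, then $w_{s,i}=0$ and the index $i$ can be dropped. We may assume that some vectors remain and, by rescaling, that they have unit length. Let $\mathcal F$ consist of $\R^n$ and all intersections of the hyperplanes $a_i^\perp$. Write $P_F$ for the orthogonal projection onto $F\in\mathcal F$. Let $\gamma\in(0,1]$ be the least nonzero value of $\|P_Fa_i\|$, put $\epsilon_k=(\gamma/3)^k$, and define
\[
\mathcal K=\big\{p\in\R^n:\ \|P_Fp\|^2\le1-\epsilon_{\dim F}^2\ \text{ for all }F\in\mathcal F\big\},\qquad
h(y)=\max_{p\in\mathcal K}\ip{p,y}.
\]
The set $\mathcal K$ is compact and convex, contains $0$, and lies in the unit ball. So $0\le h(y)\le\|y\|$. The constraint for $F=\{0\}$ is vacuous, and all others are strict at $p=0$. By the Karush--Kuhn--Tucker conditions, a maximizer $p$ for $y$ satisfies $y=\sum_F\beta_FP_Fp$ with $\beta_F\ge0$, where the sum is over the $F\ne\{0\}$ whose constraint is active.

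We claim that $\ip{a_i,y}>0$ implies $\ip{a_i,p}\ge\epsilon_n$. Indeed, some active $F$, of dimension $k\ge1$, has $\ip{a_i,P_Fp}>0$. Then $P_Fa_i\ne0$, and $F$ is the orthogonal sum of the line through $P_Fa_i$ and $F'=F\cap a_i^\perp\in\mathcal F$. Hence
\[
\frac{\ip{a_i,P_Fp}^2}{\|P_Fa_i\|^2}=\|P_Fp\|^2-\|P_{F'}p\|^2\ge\epsilon_{k-1}^2-\epsilon_k^2\ge\frac49\epsilon_{k-1}^2 ,
\]
so $\ip{a_i,P_Fp}\ge\frac23\gamma\epsilon_{k-1}=2\epsilon_k$. Also $\|p-P_Fp\|^2\le1-(1-\epsilon_k^2)=\epsilon_k^2$. Thus $\ip{a_i,p}\ge\epsilon_k\ge\epsilon_n$. Likewise, $\ip{a_i,y}<0$ implies $\ip{a_i,p}\le-\epsilon_n$.

Let $p$ be a maximizer for $y_s$. The claim gives $h(y_{s+1})\ge\ip{p,y_{s+1}}\ge h(y_s)+\epsilon_n\sum_i|w_{s,i}|$. Summing over $s$ proves the lemma.
\end{proof}

\begin{theorem}[Uniformity in depth]\label{thm:uniform}
Fix a graph, a framelet system and weights satisfying \eqref{eq:S}, for instance any positive semi-definite $\Theta_0,\dots,\Theta_K$. There is $c>0$ such that
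\[
E(X^{(t)})\ge c\,E(X^{(0)})
\]
for all admissible $\sigma$, all inputs and all $t$. If moreover $H(0)=0$, $\sigma(0)=0$ and $E(X^{(0)})>0$, then the normalized energy satisfies
\[
\frac{E(X^{(t)})}{\|X^{(t)}\|^2}\ge c\,\frac{E(X^{(0)})}{\|X^{(0)}\|^2}.
\]
Both statements hold for the continuous model with the same $c$.
\end{theorem}
\begin{proof}
We treat $X^{(s+1)}=X^{(s)}+h\sigma(TX^{(s)})$ for any $h>0$ and find $c$ independent of $h$. The continuous case then follows from the convergence of the Euler scheme.

Identify $\R^{N\times d}$ with $\R^{Nd}$. The operator $G=T\Pi$ satisfies $0\preceq G\preceq MI$ and $G^{1/2}=G^{1/2}\Pi$. The difference quotients of $\sigma$ lie in $[0,1]$, so there is a diagonal matrix $0\preceq D_s\preceq I$ with
\[
\sigma(TX^{(s)})=\sigma\big(T(I-\Pi)X^{(s)}\big)+D_sGX^{(s)} .
\]
All columns of $T(I-\Pi)X^{(s)}$ are multiples of $v$. By admissibility this remains true after $\sigma$ is applied. With $w_s=hD_sGX^{(s)}$ and $y_s=G^{1/2}X^{(s)}$, we therefore have
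\[
\Pi X^{(s+1)}=\Pi X^{(s)}+\Pi w_s,\qquad y_{s+1}=y_s+G^{1/2}w_s,\qquad w_s=hD_sG^{1/2}y_s .
\]
Apply Lemma~\ref{lem:length} to the columns of $G^{1/2}$ and put $\Gamma=C\sqrt M$. This gives $\sum_{s<t}\|w_s\|\le\Gamma\|\Pi X^{(t)}\|$, and hence
\[
\|\Pi X^{(0)}\|\le(1+\Gamma)\|\Pi X^{(t)}\| .
\]
Under the additional assumptions, $X^{(s+1)}-X^{(s)}=w_s$. So $\|X^{(t)}\|\le\|X^{(0)}\|+\Gamma\|\Pi X^{(t)}\|$, and
\[
\frac{\|X^{(t)}\|}{\|\Pi X^{(t)}\|}\le(1+\Gamma)\frac{\|X^{(0)}\|}{\|\Pi X^{(0)}\|}+\Gamma\le(1+2\Gamma)\frac{\|X^{(0)}\|}{\|\Pi X^{(0)}\|}.
\]
By \eqref{eq:gap}, both claims hold with $c=\lambda_2/\big(\lambda_N(1+2\Gamma)^2\big)$.
\end{proof}

\section{Sharpness of the Energy Bounds}\label{sec:sharp}
In this section $\sigma$ is ReLU, the framelet system is fixed but arbitrary, and $0\le m<M$. Define the worst-case retention
\[
R_t(m,M)=\inf\frac{E(X^{(t)})}{E(X^{(0)})},
\]
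where the infimum is over all graphs, all widths, all shared positive semi-definite weights satisfying \eqref{eq:S}, and all inputs of positive energy. Define $R_t^{\rm var}(m,M)$ in the same way for layer-dependent weights.

\subsection{Prescribing the Activation Pattern}
We compare FMP with the switched linear system
\begin{equation}\label{eq:switch}
\delta_{s+1}=(I+D_sH_s)\delta_s,\qquad 0\le s<t,\qquad\delta_0\in\R^n\setminus\{0\}.
\end{equation}
Here each $H_s$ is symmetric with spectrum in $[m,M]$, and each $D_s$ is diagonal with entries in $\{0,1\}$. In a network the activation pattern is determined by the trajectory and cannot be chosen freely. The next lemma shows that $t$ extra channels can enforce any pattern, without biases and without giving up symmetry or weight sharing.

\begin{lemma}\label{lem:realize}
Consider a system \eqref{eq:switch}, any graph, an eigenvalue $\lambda>0$ of $\gL$, and $\eta>0$. There are symmetric matrices $\widehat H_0,\dots,\widehat H_{t-1}$ of size $n+t$, with spectra in $(m,M)$, such that FMP with $\Theta_0=\dots=\Theta_K=\widehat H_s/g(\lambda)$ in layer $s+1$ satisfies
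\[
\frac{E(X^{(t)})}{E(X^{(0)})}\le\frac{\|\delta_t\|^2}{\|\delta_0\|^2}+\eta
\]
for some input of positive energy. If $H_s$ does not depend on $s$, neither does $\widehat H_s$.
\end{lemma}
\begin{proof}
Moving each $H_s$ slightly towards $\frac{m+M}2I$ changes $\delta_t$ arbitrarily little. We may thus assume that the spectra of the $H_s$ lie in $(m,M)$.

Put $\gamma=g(0)/g(\lambda)>0$, and let $\Xi$ be a $t\times t$ diagonal matrix with distinct entries in $(m,M)$. Define
\[
z_s=(2D_s-I)\one,\qquad x_0=0,\qquad x_{s+1}=x_s+\gamma\sigma(z_s),\qquad p_s=(I+\gamma\Xi)^s\one .
\]
The vectors $p_0,\dots,p_{t-1}$ are the columns of an invertible Vandermonde matrix. So there is $C\in\R^{n\times t}$ with $Cp_s=z_s-H_sx_s$ for all $s<t$. For $\epsilon>0$ set
\[
\widehat H_s=\begin{pmatrix}H_s&\epsilon C\\ \epsilon C^\top&\Xi\end{pmatrix},\qquad
u_0=\begin{pmatrix}0\\ \epsilon^{-1}\one\end{pmatrix},\qquad
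u_{s+1}=u_s+\gamma\sigma(\widehat H_su_s).
\]
For small $\epsilon$ the spectra of the $\widehat H_s$ lie in $(m,M)$. Writing $u_s=(x_s^\epsilon,\epsilon^{-1}p_s^\epsilon)$, we have
\[
x^\epsilon_{s+1}=x^\epsilon_s+\gamma\sigma(H_sx_s^\epsilon+Cp_s^\epsilon),\qquad
p^\epsilon_{s+1}=p^\epsilon_s+\gamma\sigma(\epsilon^2C^\top x_s^\epsilon+\Xi p_s^\epsilon).
\]
This recursion is continuous in $\epsilon$, including at $\epsilon=0$. There its solution is $(x_s,p_s)$, and the arguments of $\sigma$ are $z_s\in\{\pm1\}^n$ and the positive vector $\Xi p_s$. Hence, for small $\epsilon>0$ and all $s<t$, no entry of $\widehat H_su_s$ vanishes, and the positive entries are those selected by $\widehat D_s=\diag(D_s,I)$.

Let $\widehat\delta_0=(\delta_0,0)$ and $\widehat\delta_{s+1}=(I+\widehat D_s\widehat H_s)\widehat\delta_s$. Then $\widehat\delta_t\to(\delta_t,0)$ as $\epsilon\to0$. Fix $\epsilon$ so small that also $\|\widehat\delta_t\|^2\le\|\delta_t\|^2+\eta\|\delta_0\|^2$. Let $\phi$ be a unit eigenvector for $\lambda$, and put $X^{(s)}=vu_s^\top+\tau\phi\widehat\delta_s^{\top}$. In layer $s+1$,
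\[
TX^{(s)}=\gamma v(\widehat H_su_s)^\top+\tau\phi(\widehat H_s\widehat\delta_s)^\top .
\]
All entries of $v$ are positive. So for small $\tau>0$ the first term determines every sign, and $\sigma(TX^{(s)})=(TX^{(s)})\widehat D_s$ for all $s<t$. It follows that $X^{(0)},\dots,X^{(t)}$ is the FMP trajectory. Finally, $E(X^{(s)})=\tau^2\lambda\|\widehat\delta_s\|^2$.
\end{proof}

On an unweighted complete graph all nonzero eigenvalues of $\gL$ equal $1$, so the networks of Lemma~\ref{lem:realize} satisfy \eqref{eq:S}. Let $r_t(m,M)$ be the infimum of $\|\delta_t\|^2/\|\delta_0\|^2$ over all systems \eqref{eq:switch}, in all dimensions, in which $H_s=H$ does not depend on $s$. Together with Theorem~\ref{thm:main}, the lemma gives
\begin{equation}\label{eq:sandwich}
c_t(m,M)\le R_t(m,M)\le r_t(m,M).
\end{equation}
The quantity $r_t$ is nondecreasing in $m$. Since $D_s=0$ is allowed, it is nonincreasing in $t$ and at most $1$.

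\subsection{Well-conditioned Weights}
The form $\ip{\delta,H\delta}$ never decreases along \eqref{eq:switch}. To reach the ratio $m/M$, we must carry $\delta$ from the bottom of the spectrum to the top while keeping this form almost constant. We do so with a small symmetric perturbation whose triangular part is large. Such matrices are classical \citep{kwapien}, and \citet{oswald} used this phenomenon to slow down the Gauss--Seidel method.

\begin{lemma}\label{lem:rotate}
$\lim_{t\to\infty}r_t(m,M)\le m/M$.
\end{lemma}
\begin{proof}
Fix $m<m'<M'<M$ and $\omega>0$. Put $\Delta=\diag(m',M')$ and $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $n\ge2$, let $V$ be the strictly lower triangular $n\times n$ matrix with $V_{ij}=1/(i-j)$ for $i>j$. Hilbert's inequality \citep{hardy} states that $\|V-V^\top\|\le\pi$. Define
\[
\epsilon=\frac{\omega}{\log n},\qquad\Lambda=\epsilon V\otimes\Omega,\qquad H=I_n\otimes\Delta+\Lambda+\Lambda^\top .
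\]
The matrix $\Lambda+\Lambda^\top=\epsilon(V-V^\top)\otimes\Omega$ has norm at most $\pi\epsilon$. So for large $n$ the spectrum of $H$ lies in $[m,M]$, and $\ip{w,(I-\Lambda)w}\ge\frac12\|w\|^2$ for all $w$. In particular $\|(I-\Lambda)^{-1}\|\le2$.

A \emph{sweep} consists of the $n$ steps with $D=e_je_j^\top\otimes I_2$, for $j=1,\dots,n$ in this order. When block $j$ is updated, only the blocks before it have changed. The total increment $w$ of a sweep starting at $\delta$ therefore satisfies $w=H\delta+\Lambda w$. Thus a sweep is the map
\[
\Phi_n=I+(I-\Lambda)^{-1}H,\qquad\|\Phi_n\|\le1+2M .
\]

Consider the isometry $\iota:\R^2\to\R^{2n}$ given by $\iota x=n^{-1/2}\one\otimes x$. The entry $(V\one)_j=\sum_{i<j}1/i$ lies between $\log j$ and $1+\log j$, so
\[
\frac1n\|V\one-(\log n)\one\|^2\le\frac1n\sum_{j=1}^n\Big(1+\log\frac nj\Big)^2\le\int_0^1(1-\log s)^2\,ds=5 .
\]
Consequently $\|\Lambda\iota-\omega\iota\Omega\|\le\sqrt5\,\epsilon$. We also have $\|H\iota-\iota\Delta\|\le\pi\epsilon$ and
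\[
(I-\Lambda)^{-1}\iota-\iota(I-\omega\Omega)^{-1}=(I-\Lambda)^{-1}(\Lambda\iota-\omega\iota\Omega)(I-\omega\Omega)^{-1}.
\]
It follows that $\|\Phi_n\iota-\iota\Psi_\omega\|\to0$ as $n\to\infty$, where
\[
\Psi_\omega=I+(I-\omega\Omega)^{-1}\Delta=I+\frac{(I+\omega\Omega)\Delta}{1+\omega^2}.
\]
As the $\Phi_n$ are uniformly bounded, $\|\Phi_n^k\iota-\iota\Psi_\omega^k\|\to0$ for each fixed $k$. Running $k$ sweeps from $\iota e_1$ shows that
\[
\lim_{t\to\infty}r_t(m,M)\le\|\Psi_\omega^ke_1\|^2\qquad\text{for all }\omega>0,\ k\ge1 .
\]

Now put $\tau=\pi/(2\sqrt{m'M'})$ and $\omega=k/\tau$, and let $k\to\infty$. Since $\Psi_\omega=I+\Omega\Delta/\omega+O(\omega^{-2})$, we get $\Psi_\omega^k\to e^{\tau\Omega\Delta}$. Because $(\Omega\Delta)^2=-m'M'I$, this limit equals $\Omega\Delta/\sqrt{m'M'}$, which maps $e_1$ to $\sqrt{m'/M'}\,e_2$. Let $m'\downarrow m$ and $M'\uparrow M$.
\end{proof}

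\subsection{Nearly Singular Weights}
The term $2/t$ comes from the Cauchy--Schwarz inequality in Lemma~\ref{lem:step}, which is tight when all increments are equal. We therefore move one coordinate at almost constant speed. A bounded number of steps in other coordinates restore its speed from time to time. These steps use the familiar fact that projections onto slowly turning lines approximate a rotation.

\begin{lemma}\label{lem:slow}
Along any sequence of pairs $(t,m)$ with $t\to\infty$ and $tm\to\zeta<\infty$,
\[
\limsup\ t\,r_t(m,M)\le\frac{\zeta+2}{M}.
\]
\end{lemma}
\begin{proof}
Choose $\nu>0$ and $M'$ with $(\zeta+2)\nu^2<M'<M$. Then choose $\alpha>0$ so large that
\begin{equation}\label{eq:alpha}
(1+\zeta)^2\nu^2/\alpha^2\le M'-(\zeta+2)\nu^2 .
\end{equation}
Put $a=(\alpha,0)^\top$, $\beta=\zeta+\alpha^2$ and $\nu_k=\nu k(1-e^{-\beta/k})/\beta$. Note that $\nu_k\to\nu$ as $k\to\infty$. Fix an integer $k$ with $\nu_k>1/k$.

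\emph{Step 1: an auxiliary process.} On pairs $(x,y)\in\R\times\R^2$ consider the linear flow
\begin{equation}\label{eq:flow}
\dot x=-(\zeta x+\ip{a,y}),\qquad\dot y=\dot x\,a ,
\end{equation}
and let $F$ be its map over time $1/k$. Start at $(0,y_*)$ with $\|y_*\|^2=M'$, and repeat the following $k$ times: rotate $y$ so that $\zeta x+\ip{a,y}=-\nu$, then apply $F$.

We check that the rotations exist. Along \eqref{eq:flow} we have $\ddot x=-\beta\dot x$, so $\dot x=\nu e^{-\beta s}\in(0,\nu]$ at time $s$ after a rotation. The quantity $\zeta x^2+\|y\|^2$ is unchanged by rotations, and along the flow its derivative is $-2\dot x^2\ge-2\nu^2$. The total time is at most $1$. Thus, before each rotation, $0\le x\le\nu$ and $\|y\|^2\ge M'-(\zeta+2)\nu^2$. By \eqref{eq:alpha}, $\alpha\|y\|\ge\nu+\zeta x$, which is what the rotation requires. The process ends with $x=\nu_k$.

\emph{Step 2: replacing the rotations.} For $n\ge3$ and $i=1,\dots,n$, put
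\[
a_i=\sqrt{2M'/n}\,\big(\cos(\pi i/n),\ \sin(\pi i/n)\big)^\top,\qquad C_i=(I+a_ia_i^\top)^{-1}.
\]
The matrix $U=[a_1,\dots,a_n]$ satisfies $UU^\top=M'I$. Each $C_i$ has norm at most one, and its powers converge to the orthogonal projection onto the line $a_i^\perp$. These lines form $2n$ rays at consecutive angles $\pi/n$.

Let $y$ and $y'$ be nonzero vectors of equal length. Project $y$ onto the nearest line, and then onto consecutive lines. After at most $2n$ projections in total, we reach a vector within angle $\pi/n$ of $y'$, of length between $\cos^{2n}(\pi/n)\|y\|$ and $\|y\|$. Since $\cos^{2n}(\pi/n)\to1$, there are finite products of the $C_i$ that map $y$ to within $o(1)$ of $y'$ as $n\to\infty$.

These products have norm at most one, and $F$ and $k$ are fixed. So for large $n$ we can replace the $k$ rotations of Step 1 by such products and still end with $x>\nu_k-1/k$. Fix this $n$ and these products, and let $t_0$ be their total number of factors.

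\emph{Step 3: the switched system.} Put
\[
B=[\,t^{-1/2}a,\ U\,]\in\R^{2\times(1+n)},\qquad H=mI+B^\top B .
\]
The spectrum of $H$ lies in $[m,\,m+M'+\alpha^2/t]$. Since $m\to0$, this interval is eventually contained in $[m,M]$. Write $\delta=(\sqrt t\,x,f)$ with $f\in\R^n$, and put $y=B\delta=xa+Uf$.

We run \eqref{eq:switch} backwards. This is possible because $DH$ has the same eigenvalues as $DHD\succeq0$, so $I+DH$ is invertible. Let $\delta^-=(I+DH)^{-1}\delta$, with corresponding variables $x^-,f^-,y^-$. If $D$ selects only the first coordinate, then
\[
f^-=f,\qquad x^-=x-\tfrac1t\big(tm\,x^-+\ip{a,y^-}\big),\qquad y^--y=(x^--x)a .
\]
This is an implicit Euler step of size $1/t$ for \eqref{eq:flow}, with $tm$ in place of $\zeta$. Hence the action of $\lfloor(t-t_0)/k\rfloor$ such steps on $(x,y)$ converges to $F$. If $D$ selects only the coordinate $f_i$, then only that coordinate changes, and
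\[
f_i=(1+m)f_i^-+\ip{a_i,y^-}.
\]
In the variables $(x,f)$ this step depends on $(t,m)$ only through $m$, and does so continuously. At $m=0$ it gives $x^-=x$ and $y^-=C_iy$.

Start from $\delta_t=(0,U^\top y_*/M')$. This vector has norm $1$ and corresponds to $(x,y)=(0,y_*)$. Follow the schedule of Step 2, using one backward step for each factor $C_i$ and $\lfloor(t-t_0)/k\rfloor$ backward steps for each $F$. This takes at most $t$ steps, and we use $D=0$ for the rest. In the variables $(x,f)$, each of the $t_0+k$ stages converges to a linear map that acts on $(x,y)$ as in Step 2. So eventually $\|\delta_0\|^2\ge t(\nu_k-1/k)^2$, and $\limsup t\,r_t(m,M)\le(\nu_k-1/k)^{-2}$. Let $k\to\infty$, and then let $\nu^2\uparrow M/(\zeta+2)$.
\end{proof}

\subsection{The Worst-case Retention}
The two constructions together cover the whole range of $m$.

\begin{theorem}[Sharpness]\label{thm:sharp}
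Let $\sigma$ be ReLU and fix $M>0$.
\begin{enumerate}
\item[1)] For shared weights,
\[
\lim_{t\to\infty}\ \sup_{0\le m<M}\left|\frac{M\,R_t(m,M)}{m+2/t}-1\right|=0,
\]
and the same holds with $c_t$ in place of $R_t$. In particular $R_t(m,M)\to m/M$ and $t\,R_t(0,M)\to2/M$.
\item[2)] For layer-dependent weights, $R_t^{\rm var}(m,M)=\rho^t$ for all $t\ge1$ and $0\le m<M$. In particular $R_1(m,M)=\rho$.
\item[3)] On every graph, and for all $\kappa>1$ and $\eta>0$, there are shared positive definite weights $\Theta_0=\dots=\Theta_K$ of condition number at most $\kappa$, a depth $t$ and an input of positive energy such that $E(X^{(t)})\le(1/\kappa+\eta)E(X^{(0)})$.
\item[4)] For every $t$, the upper bound $E(X^{(t)})\le(1+M)^{2t}E(X^{(0)})$ is attained with $E(X^{(0)})>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) It suffices to show that every sequence of pairs $(t,m)$ with $t\to\infty$ has a subsequence along which both quotients tend to $1$. We may assume that $m\to m_*\in[0,M]$ and $tm\to\zeta\in[0,\infty]$. By \eqref{eq:ct},
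\[
Mc_t-m=\Big(\frac t{2+m}+\frac1{M-m}\Big)^{-1}.
\]
This is asymptotic to $2/t$ if $m_*=0$, and it tends to $0$ in all cases. Hence $Mc_t/(m+2/t)\to1$. By \eqref{eq:sandwich}, it remains to prove $\limsup Mr_t/(m+2/t)\le1$.

If $\zeta<\infty$, this is Lemma~\ref{lem:slow}. Suppose that $\zeta=\infty$ and $m_*=0$. Fix $\zeta'>0$ and put $t'=\lfloor\zeta'/m\rfloor$. Then $t'\to\infty$ and $t'm\to\zeta'$, and eventually $t'\le t$. Lemma~\ref{lem:slow} gives
\[
r_t(m,M)\le r_{t'}(m,M)\le(1+o(1))(1+2/\zeta')\,m/M,
\]
and we let $\zeta'\to\infty$. If $0<m_*<M$, take $m'\in(m_*,M)$. Eventually $r_t(m,M)\le r_t(m',M)$, so $\limsup r_t(m,M)\le m'/M$ by Lemma~\ref{lem:rotate}, and we let $m'\downarrow m_*$. If $m_*=M$, use $r_t\le1$.

2) The bound $R_t^{\rm var}\ge\rho^t$ follows from \eqref{eq:one}. For the converse put $\mu=m+M$ and $b=\mu\sqrt\rho/2>0$. Since $4mM/\mu^2\le\rho\le1$, we have $m\le b\le M$. So there is a unit vector $x\in\R^2$ with $\|H_*x\|=b$, where $H_*=\diag(m,M)$. As $(H_*-mI)(MI-H_*)=0$, equality holds in \eqref{eq:square}, and $\|x+H_*x/2\|=\sqrt\rho+b/2$.

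When $D_*$ ranges over the orthogonal projections of rank one, $D_*H_*x$ traces the whole circle with center $H_*x/2$ and radius $b/2$. One of these projections therefore gives $\|x+D_*H_*x\|=\sqrt\rho$. After an orthogonal change of coordinates, applied to $x$, $H_*$ and $D_*$, we have $D_*=\diag(1,0)$.

On $(\R^2)^{\otimes t}$, let $H_s$ and $D_s$ act as $H_*$ and $D_*$ on factor $s+1$ and as the identity on the other factors. For $\delta_0=x^{\otimes t}$, system \eqref{eq:switch} gives $\delta_t=(x+D_*H_*x)^{\otimes t}$, so $\|\delta_t\|^2=\rho^t$. Apply Lemma~\ref{lem:realize} on a complete graph.

3) Combine Lemmas~\ref{lem:rotate} and~\ref{lem:realize}, applied to the interval $[1,\kappa]$.

4) On an unweighted complete graph take $d=1$, $\Theta_r=M/g(1)$ and $X^{(0)}=v+\tau\phi$, where $\phi\perp v$ is a unit vector. For small $\tau>0$, all arguments of $\sigma$ in the first $t$ layers are positive. Each layer then multiplies the component along $\phi$ by $1+M$.
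\end{proof}

Part 1) with $m=0$ also shows that the constant in Theorem~\ref{thm:uniform} cannot be chosen as a function of $M$ alone.

\section{Two-sided Stability of Nonlinear Framelet Message Passing}\label{sec:stab}
\citet{liu} bound from above the growth of an input perturbation. Our lemmas also bound it from below.

\begin{theorem}[Stability]\label{thm:stab}
Let $\sigma$ be nondecreasing and $1$-Lipschitz, and suppose that \eqref{eq:S} holds also for $\ell=1$. There is $c'>0$, depending only on $T$, such that any two trajectories of \eqref{eq:fmp} satisfy
\[
\max\big\{c',\sqrt{c_t(m,M)}\big\}\,\|X^{(0)}-\widetilde X^{(0)}\|\le\|X^{(t)}-\widetilde X^{(t)}\|\le(1+M)^t\|X^{(0)}-\widetilde X^{(0)}\| .
\]
\end{theorem}
\begin{proof}
View $\delta_s=X^{(s)}-\widetilde X^{(s)}$ as a vector in $\R^{Nd}$. Then $\delta_{s+1}=\delta_s+w_s$, where $w_s=D_sT\delta_s$ for a diagonal matrix $0\preceq D_s\preceq I$. Since $D_s\succeq D_s^2$, this is a $T$-step. Lemma~\ref{lem:step} gives the upper bound and the lower bound $\sqrt{c_t}$. Lemma~\ref{lem:length}, applied to the columns of $T^{1/2}$ and to $y_s=T^{1/2}\delta_s$, gives $\sum_{s<t}\|w_s\|\le C\|T\|^{1/2}\|\delta_t\|$. So we can take $c'=(1+C\|T\|^{1/2})^{-1}$.
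\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Energy Estimates for Framelet Networks}
Graph framelets and the convolutions built from them are developed in \citet{dong} and \citet{zheng}. The model studied here and its linear energy theorem are due to \citet{liu}. \citet{han} interpret framelet convolutions as gradient flows and show that their linearizations can be dominated by low or by high frequencies. \citet{chen23} perturb the Laplacian differently in the low and high passes, and compare the resulting modified energy with the usual one. Our estimates compare the usual energy at the input and the output of a nonlinear network.

\subsection{Oversmoothing with Activations and Residual Connections}
\citet{oono} and \citet{cai} prove exponential smoothing for ReLU networks with small weights and no residual connection. The closest nonlinear result in the opposite direction is that of \citet{digiovanni}. For symmetric weights they show that a parametric energy, whose analogue here is $\ip{X,TX}$, is monotone along the nonlinear flow. They also obtain growth of the Dirichlet energy in the diagonal case mentioned in the introduction. We follow their idea of a monotone quadratic form. However, $\ip{X,TX}$ can grow entirely within the kernel of $\gL$, so it does not control the energy when a low pass is present. We use $\ip{X,BTX}$ with $Bv=0$ instead.

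\citet{scholkemper} study connections to the initial features, mainly in linearized networks. \citet{chen25} compute asymptotic rates for linear residual networks with random weights. \citet{chehreghani} obtains a positive stationary energy by injecting noise. \citet{digiovanni} and \citet{roth} argue that the energy should be normalized by the size of the features. Our sharp bounds concern the unnormalized energy of Theorem~\ref{thm:old}, and Theorem~\ref{thm:uniform} treats the normalized energy when $H(0)=0$.

\subsection{Stability and Products of Projections}
Firm nonexpansiveness of activations is a standard tool in the analysis of neural networks \citep{combettes}. \citet{centorrino} show that, for a symmetric definite matrix, its own quadratic form gives an optimal norm for all its products with diagonal slope matrices. With time reversed, this is the mechanism behind the factor $\sqrt{m/M}$ contained in Theorem~\ref{thm:stab}, and we do not claim that factor as new. Lemma~\ref{lem:length} is likewise an adaptation of known ideas \citep{dupuis,krejci}. \citet{gunturk} prove a related length bound for relaxed projections whose parameters stay away from $0$ and $2$. We need arbitrarily small simultaneous steps, so we have included a proof.

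\section{Conclusion}\label{sec:conclusion}
We have extended the energy theorem for framelet message passing to the model with its activation. The energy is no longer monotone, but with shared positive semi-definite weights it cannot decay to zero. The worst-case retention is asymptotic to $(m+2/t)/M$ for shared weights and equals $\rho^t$ for layer-dependent weights. The extremal networks have widths that grow with the depth. The optimal constants at fixed width, and the exact value of $R_t(m,M)$ for finite $t\ge2$, are not determined here.

\end{document}
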